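\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}

\title{\bf A Short Proof and the Exact Range of Exponential Decay\\
in Neural Network Optimization\\
with Csisz\'ar Type Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a neural network with a linearized potential leads to the minimization
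of a Csisz\'ar type entropy, generated by a convex function $\varphi$.
The main theorem of Akiyama (arXiv:2411.03611) states that the minimizer exists and is unique,
and that the entropy gap obeys an explicit exponential bound
along the Kolmogorov--Fokker--Planck flow.
We show that the bound is false in the stated generality:
it holds for all regularizing parameters and initial data
if and only if $1/\varphi''$ is concave.
For this whole class we give a short self-contained proof, with a better rate.
It consists of one algebraic identity, one chain rule
and one differentiation along the heat kernel.
Under the original hypotheses alone, the same proof gives the minimizer explicitly
and the stated bound for all sufficiently large times.
\end{abstract}

\begin{center}
\textbf{AMS Subject Classifications}\\[2pt]
35Q84, 39B62, 82C32.
\end{center}

\section{Introduction}

\subsection{Problem Backgrounds and Settings}

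The loss of a neural network is rarely a convex function of its parameters.
One way to recover convexity is to optimize the distribution of the parameters,
with an entropy as a regularizer.
Mei, Montanari and Nguyen~\cite{MMN} developed this approach for Shannon entropy,
and Chizat~\cite{Chi} obtained exponential convergence
from a logarithmic Sobolev inequality.
Akiyama~\cite{Ak} proposed a model for more general entropies,
in which the potential does not depend on the distribution.

\begin{definition}[Potential and target functional]
For $x=(x_0,x')\in\R\times\R^{d-1}$, let $h_x(z):=x_0\sigma(x'\cdot z)$.
Given a loss $\ell\ge0$, a data measure $\mathcal D$ and $\lambda,\tau>0$, set
\[
U(x):=\int\ell(h_x(z),y)\,d\mathcal D(z,y),\qquad
V_\lambda(x):=U(x)+\frac\lambda2|x|^2,\qquad
\gamma:=e^{-V_\lambda/\tau}\mathcal L^d .
\]
For a convex $\varphi:[0,\infty)\to[0,\infty)$ and a probability measure $\mu$, set
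\[
\cE(\mu):=\int_{\R^d}\varphi(w)\,d\gamma\quad\text{if }\mu=w\gamma,
\qquad \cE(\mu):=\infty\quad\text{if }\mu\not\ll\gamma .
\]
\end{definition}

Let $M>0$ be an upper bound of $U$, and suppose that $\varphi\in C^2([0,\infty))$
is strictly convex and superlinear with $\varphi(1)=0$.
Theorem~2.4 of \cite{Ak} asserts that $\cE$ has a unique minimizer $\mu^*$,
and that the flow $(\mu_t)$ defined by \eqref{eq:KFP} below satisfies
\begin{equation}\label{eq:claim}
\cE(\mu_t)-\cE(\mu^*)\le e^{-\Lambda t}\bigl(\cE(\mu_0)-\cE(\mu^*)\bigr),
\qquad \Lambda:=\frac{2\lambda}{\tau}e^{-2M/\tau}.
\end{equation}
The argument there finds $\mu^*$ through a duality formula and the Dunford--Pettis theorem.
For \eqref{eq:claim} it quotes the criteria of Bakry--\'Emery~\cite{BE}
and Holley--Stroock~\cite{HS}, in the versions of Chafa\"i~\cite{Cha}.
However, \cite[Corollary~9]{Cha} has a hypothesis which is omitted in \cite[Lemma~3.6]{Ak}.
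For strictly convex $\varphi$ it reads
\begin{equation}\label{eq:C}
\varphi''>0\ \text{ and }\ 1/\varphi''\text{ is concave on }(0,\infty). \tag{C}
\end{equation}

No other proof can fill this gap.
We show that \eqref{eq:claim} has a counterexample whenever \eqref{eq:C} fails,
for instance when $\varphi(s)=(s-1)^2(s+2)$.
Thus \emph{the theorem as printed is false, and we do not prove it in that form}.
We prove it for every $\varphi$ for which it is true. More precisely:
\begin{itemize}
\item Under \eqref{eq:C}, we prove the whole theorem,
with $e^{-M/\tau}$ in place of $e^{-2M/\tau}$
and without differentiability of the initial datum.
\item Without \eqref{eq:C}, we prove the statement on the minimizer,
and \eqref{eq:claim} for all large $t$.
\item We prove that \eqref{eq:C} is necessary, whatever the activator, the loss and the data are.
\end{itemize}

\begin{center}
\begin{tabular}{l||c|c|c}
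Entropy & Unique minimizer & \eqref{eq:claim} for large $t$ & \eqref{eq:claim} for all $t$\\ \hline
\eqref{eq:C} holds & true & true & true\\ \hline
\eqref{eq:C} fails & true & true & false in general
\end{tabular}
\end{center}

We next compare the proof with earlier ones.
Exponential decay under \eqref{eq:C} is classical; see \cite{AMTU,Cha,DL}.
The shortest route to \eqref{eq:claim} that we know in the literature combines
the Gaussian $\varphi$-Sobolev inequality, a perturbation theorem
and a decay theorem for Markov semigroups
\cite[Corollary~9, Proposition~17, Corollary~2]{Cha}.
The first of these also has a short proof by It\^o calculus;
see \cite{CHL} and Hariya~\cite[Remark~2.3]{Ha}.
Here we subtract a tangent line from $\varphi$ at the outset.
This identifies the minimizer, and it merges the Gaussian inequality
and its perturbation into one computation.
A single chain rule then gives uniqueness, conservation of mass,
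the maximum principle and the dissipation of entropy.
We quote no functional inequality, and we use no compactness, duality,
curvature criterion, ergodicity or stochastic calculus.

The gain over that route lies in this economy, and the underlying ideas are not new.
The interpolation along the heat kernel, including the Cauchy--Schwarz step,
is the flat case of the argument for \cite[Theorem~7]{Cha}, credited there to Hu~\cite{Hu}.
The use of a tangent line to compare two measures is the idea of Holley and Stroock;
see also \cite[Lemma~2.3]{DL}.
The proof of the maximum principle is Stampacchia's truncation method.
Some proof of the sharp Gaussian inequality is unavoidable,
because \eqref{eq:claim} implies it (Section~\ref{sec:nec}).
Concerning necessity, \eqref{eq:C} is known to be necessary
for the convexity of the $\varphi$-entropy functional \cite[Appendix~A.1]{BBLM}.
We know of no earlier proof that the Gaussian inequality forces it.

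Section~\ref{sec:main} states the theorem, Section~\ref{sec:lem} contains three lemmas,
and Section~\ref{sec:proof} deduces the theorem from them.
Appendix~\ref{sec:app} constructs the flow.

\subsection{Notations}\label{sec:not}

Integrals without a domain are taken over $\R^d$, and $\mathcal L^d$ is Lebesgue measure.
The measure $\gamma$ has Gaussian tails, but its mass need not be $1$. We write
\[
m:=\frac1{\gamma(\R^d)},\qquad \bar f:=m\int f\,d\gamma,
\]
\[
\cH_\varphi(f):=\int\bigl(\varphi(f)-\varphi(\bar f)\bigr)\,d\gamma,\qquad
\cI_\varphi(f):=\int\varphi''(f)|\nabla f|^2\,d\gamma .
\]
For $c>0$, the height of $\varphi$ above its tangent at $c$ is
\[
B_c(s):=\varphi(s)-\varphi(c)-\varphi'(c)(s-c).
\]
By strict convexity, $B_c(s)>0$ unless $s=c$.
The heat kernel is $p_s(x):=(4\pi s)^{-d/2}e^{-|x|^2/(4s)}$.

\paragraph{Function Spaces.}
$\mathcal P_2$ is the set of probability measures on $\R^d$ with finite second moment.
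$H^1(\gamma)$ consists of the $f\in L^2(\gamma)$ whose weak gradient is in $L^2(\gamma)$, and
\[
\cA:=\{f\in\R+C_0^\infty(\R^d):\ \inf f>0\}.
\]
On each ball the density of $\gamma$ lies between two positive constants,
so cutting off and mollifying shows that $C_0^\infty$ is dense in $H^1(\gamma)$.
If $f\in H^1(\gamma)$ and $0<a\le f\le b$, the same operations applied to $f-a$
approximate $f$, in $H^1(\gamma)$ and a.e., by elements of $\cA$ with values in $[a,b]$.

\section{Preliminaries and Main Theorem}\label{sec:main}

\begin{assumption}[Assumptions for $\ell$, $\sigma$ and $\varphi$]\label{ass}
$\mathcal D$ is a finite measure on a bounded set
$\mathcal Z\times\mathcal Y\subset\R^{d-1}\times\R$, and:
\begin{enumerate}
\item[(L)] $\ell\in C^2(\R\times\overline{\mathcal Y})$ is non-negative and bounded.
\item[(S)] $\sigma\in C^2(\R)$.
\item[(P)] $\varphi\in C([0,\infty))\cap C^2((0,\infty))$ is non-negative and strictly convex.
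\end{enumerate}
\end{assumption}

The first variable of $\ell$ ranges over $\R$ because $h_x(z)$ is unbounded in $x$.
We use (L) and (S) only through the facts that $0\le U\le M$ and $U\in C^2(\R^d)$,
and the latter is needed only for the counterexamples.

Condition (P) is weaker than (P1)--(P4) of \cite{Ak}.
It admits Shannon entropy $\tau(s\ln s-s+1)$ and the Tsallis entropies
$\frac{\tau}{q-1}(s^q-1-q(s-1))$ for all $q>1$,
including those which are not $C^2$ at $0$.
Shannon entropy satisfies \eqref{eq:C}, and Tsallis entropy does so exactly when $q\le2$.
The factor $\tau$ in these examples cancels in \eqref{eq:claim}.

The flow is $\mu_t:=w(t)\gamma$, where $w$ solves the Kolmogorov--Fokker--Planck equation
\begin{equation}\label{eq:KFP}
\partial_tw=\Delta w-\tau^{-1}\nabla V_\lambda\cdot\nabla w,\qquad w(0)=w_0 .
\end{equation}

\begin{definition}[Solution of \eqref{eq:KFP}]
A solution is a function $w\in C([0,\infty);L^2(\gamma))\cap C^1((0,\infty);H^1(\gamma))$
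with $w(0)=w_0$ and
\begin{equation}\label{eq:weak}
\int\partial_tw\,v\,d\gamma=-\int\nabla w\cdot\nabla v\,d\gamma
\end{equation}
for all $t>0$ and all $v\in C_0^\infty$, hence all $v\in H^1(\gamma)$.
It is \emph{regular} if $w\in C^1([0,\infty);H^1(\gamma))$.
In that case \eqref{eq:weak} extends to $t=0$ by continuity.
\end{definition}

The solutions considered in \cite{Ak} are the regular ones.
Our estimates hold for all solutions, and our counterexamples are regular.

\begin{proposition}\label{prop}
For each $w_0\in L^2(\gamma)$, equation \eqref{eq:KFP} has exactly one solution.
It is regular if $w_0\in\cA$.
\end{proposition}

This follows from the spectral theorem; the details are in Appendix~\ref{sec:app}.
We call $w_0$ an \emph{initial density} if $w_0\in L^\infty(\gamma)$, $w_0\ge0$
and $\int w_0\,d\gamma=1$.

\begin{theorem}[Main Theorem]\label{thm}
Let Assumption~\ref{ass} hold, let $M>0$ satisfy $U\le M$, and put
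$\Lambda_0:=2\lambda\tau^{-1}e^{-M/\tau}$, so that $\Lambda_0>\Lambda$.
\begin{enumerate}
\item[(i)] The measure $\mu^*:=m\gamma$ is the unique minimizer of $\cE$ on $\mathcal P_2$.

\item[(ii)] For every initial density and every $t\ge0$ we have $\mu_t\in\mathcal P_2$.
If \eqref{eq:C} holds, then
\begin{equation}\label{eq:decay}
\cE(\mu_t)-\cE(\mu^*)\le e^{-\Lambda_0t}\bigl(\cE(\mu_0)-\cE(\mu^*)\bigr),
\end{equation}
and in particular \eqref{eq:claim} holds.

\item[(iii)] Whether or not \eqref{eq:C} holds, for every initial density
there are finite $C$ and $t_0$ such that
$\cE(\mu_t)-\cE(\mu^*)\le Ce^{-\Lambda_0t}$ for all $t\ge0$,
and \eqref{eq:claim} holds for all $t\ge t_0$.

\item[(iv)] If \eqref{eq:C} fails, then there are $\lambda,\tau>0$,
an initial density $w_0\in\cA$ and a time $t>0$ for which \eqref{eq:claim} is false.
\end{enumerate}
\end{theorem}

\section{Some Auxiliary Lemmas}\label{sec:lem}

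\begin{lemma}[Subtracting a tangent]\label{lem:tan}
For $0\le f\in L^1(\gamma)$ and $c>0$,
\[
\cH_\varphi(f)\le\int B_c(f)\,d\gamma,\qquad\text{with equality if }c=\bar f .
\]
\end{lemma}

\begin{proof}
Since $\varphi-B_c$ is affine, $\cH_\varphi(f)=\int\bigl(B_c(f)-B_c(\bar f)\bigr)\,d\gamma$.
\end{proof}

\begin{lemma}[Chain rule]\label{lem:chain}
Let $w$ be a solution, and let $F\in C^2(\R)$ have bounded second derivative.
Then $t\mapsto\int F(w)\,d\gamma$ is continuous on $[0,\infty)$, and
\[
\frac d{dt}\int F(w)\,d\gamma=-\int F''(w)|\nabla w|^2\,d\gamma
\]
for $t>0$, and also for $t=0$ if $w$ is regular.
Consequently $\int w\,d\gamma$ is constant, and $a\le w_0\le b$ implies $a\le w(t)\le b$.
\end{lemma}

\begin{proof}
We have $|F(u+v)-F(u)-F'(u)v|\le\frac12\|F''\|_\infty v^2$.
Hence $u\mapsto\int F(u)\,d\gamma$ is Fr\'echet differentiable on $L^2(\gamma)$,
with gradient $F'(u)$.
The identity is therefore \eqref{eq:weak} with $v=F'(w)\in H^1(\gamma)$.
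For the mass, take $F(s)=s$.
For the bounds, take a convex $F\ge0$ whose zero set is $[a,b]$.
Then $\int F(w)\,d\gamma$ starts at $0$ and cannot increase.
\end{proof}

\begin{lemma}[$\varphi$-Sobolev inequality for $\gamma$]\label{lem:sob}
Assume \eqref{eq:C}. If $f\in H^1(\gamma)$ and $0<a\le f\le b<\infty$, then
$\Lambda_0\cH_\varphi(f)\le\cI_\varphi(f)$.
\end{lemma}

\begin{proof}
As $\varphi$ and $\varphi''$ are continuous on $[a,b]$,
both sides converge under the approximation of Section~\ref{sec:not}.
So let $f\in\cA$. Put
\[
T:=\frac\tau{2\lambda},\qquad u_s:=p_{T-s}*f,\qquad c:=u_0(0),\qquad
J:=\varphi''(f)|\nabla f|^2 .
\]
The function $u_s$ takes values in $[a,b]$ and has bounded derivatives.
The Cauchy--Schwarz inequality, and Jensen's inequality for $1/\varphi''$, give
\[
|\nabla u_s|^2=|p_{T-s}*\nabla f|^2
\le(p_{T-s}*J)\Bigl(p_{T-s}*\frac1{\varphi''(f)}\Bigr)
\le\frac{p_{T-s}*J}{\varphi''(u_s)} .
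\]
Since $\partial_sp_s=\Delta p_s$ and $\partial_su_s=-\Delta u_s$,
integration by parts yields, for $0<s<T$,
\[
\frac d{ds}\int B_c(u_s)\,p_s\,dx=\int\varphi''(u_s)|\nabla u_s|^2p_s\,dx
\le\int(p_{T-s}*J)\,p_s\,dx=\int Jp_T\,dx .
\]
The integral on the left tends to $B_c(c)=0$ as $s\to0$,
and to $\int B_c(f)p_T\,dx$ as $s\to T$.
Moreover $p_T\mathcal L^d$ is a constant multiple of $e^{U/\tau}\gamma$.
By Lemma~\ref{lem:tan} and $0\le U\le M$,
\[
\cH_\varphi(f)\le\int B_c(f)\,e^{U/\tau}\,d\gamma
\le T\int J\,e^{U/\tau}\,d\gamma
\le Te^{M/\tau}\cI_\varphi(f)=\Lambda_0^{-1}\cI_\varphi(f). \qedhere
\]
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

\subsection{Existence and Uniqueness of Minimizer}

The measure $\mu^*=m\gamma$ belongs to $\mathcal P_2$, and $\cE(\mu^*)<\infty$.
If $\mu=f\gamma$ is a probability measure, then $\bar f=m$, and Lemma~\ref{lem:tan} gives
\begin{equation}\label{eq:gap}
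\cE(\mu)-\cE(\mu^*)=\cH_\varphi(f)=\int B_m(f)\,d\gamma .
\end{equation}
This is positive unless $f=m$ a.e., which proves (i).

\subsection{Exponential Decay Property of $\cE$}\label{sec:decay}

Let $K:=\|w_0\|_\infty$. By Lemma~\ref{lem:chain}, $0\le w(t)\le K$ and $\int w(t)\,d\gamma=1$.
Hence $\mu_t\in\mathcal P_2$.

\paragraph{Entropies satisfying (C).}
For $\varepsilon>0$, the function $w+\varepsilon$ is a solution
with constant mean and with values in $[\varepsilon,K+\varepsilon]$.
Apply Lemma~\ref{lem:chain} with an $F$ equal to $\varphi$ on this interval,
and then Lemma~\ref{lem:sob}:
\[
\frac d{dt}\cH_\varphi(w+\varepsilon)=-\cI_\varphi(w+\varepsilon)
\le-\Lambda_0\cH_\varphi(w+\varepsilon).
\]
Thus $\cH_\varphi(w(t)+\varepsilon)\le e^{-\Lambda_0t}\cH_\varphi(w_0+\varepsilon)$.
Let $\varepsilon\to0$, using the uniform continuity of $\varphi$ on $[0,K+1]$.
By \eqref{eq:gap} we obtain \eqref{eq:decay}, which proves (ii).

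\paragraph{General entropies.}
The function $B_m$ is continuous on $[0,K]$ and is $O((s-m)^2)$ near $m>0$.
So $B_m(s)\le C_0(s-m)^2$ on $[0,K]$ for some $C_0$.
By \eqref{eq:gap}, and by (ii) for the entropy $s^2$,
\[
\cE(\mu_t)-\cE(\mu^*)\le C_0\|w(t)-m\|_{L^2(\gamma)}^2\le Ce^{-\Lambda_0t},
\qquad C:=C_0\|w_0-m\|_{L^2(\gamma)}^2 .
\]
If $w_0=m$, both sides of \eqref{eq:claim} vanish.
Otherwise $\cH_\varphi(w_0)>0$, and \eqref{eq:claim} follows for
$t\ge t_0:=(\Lambda_0-\Lambda)^{-1}\ln\bigl(C/\cH_\varphi(w_0)\bigr)$.
This proves (iii).

\begin{remark}[Tsallis entropy with $q>2$]
For these entropies \eqref{eq:decay} holds with the rate $2\Lambda_0/q$ in place of $\Lambda_0$.
In particular \eqref{eq:claim} is true when $q\le2e^{M/\tau}$.
To see this we apply the quadratic case to $f^{q/2}$,
as is done for R\'enyi divergences in \cite{VW}.
We may take $\varphi(s)=s^q$. The weighted arithmetic--geometric mean inequality
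$2(q-1)(sc)^{q/2}\le(q-2)s^q+qc^{q-1}s$ says that $B_c(s)\le(q-1)(s^{q/2}-c^{q/2})^2$.
For $f$ as in Lemma~\ref{lem:sob}, choose $c^{q/2}=\overline{f^{q/2}}$.
Lemmas~\ref{lem:tan} and~\ref{lem:sob} give
\[
\cH_{s^q}(f)\le(q-1)\cH_{s^2}(f^{q/2})
\le\frac{q-1}{\Lambda_0}\cI_{s^2}(f^{q/2})=\frac q{2\Lambda_0}\cI_{s^q}(f),
\]
and the proof of (ii) applies.
\end{remark}

\subsection{Necessity of the Concavity Condition}\label{sec:nec}

We prove (iv) by contraposition. Fix $\ell,\sigma,\mathcal D,M$ and $\varphi$.
Suppose that \eqref{eq:claim} holds for all $\lambda,\tau,t>0$
and all initial densities in $\cA$.
Let $X$ be a standard Gaussian vector in $\R^d$.

\paragraph{Reduction to the Gaussian measure.}
An initial density $w_0\in\cA$ has a regular solution by Proposition~\ref{prop}.
Since \eqref{eq:claim} is an equality at $t=0$, we may compare the derivatives there.
Lemma~\ref{lem:chain} gives
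\begin{equation}\label{eq:zero}
\Lambda\cH_\varphi(w_0)\le\cI_\varphi(w_0).
\end{equation}
Given $f\in\cA$, define $\rho>0$ by $(2\pi/\rho)^{d/2}\,\E f(X)=1$.
Take $\lambda=\rho\tau$ and $w_0(x)=k_\tau f(\sqrt\rho\,x)$,
where the constant $k_\tau$ makes $\int w_0\,d\gamma=1$.
Then $\gamma=e^{-U/\tau}e^{-\rho|x|^2/2}\mathcal L^d$.
As $\tau\to\infty$, we have $e^{-U/\tau}\to1$ uniformly, $k_\tau\to1$ and $\Lambda\to2\rho$.
After the change of variables $x\mapsto x/\sqrt\rho$, the limit of \eqref{eq:zero} is
\begin{equation}\label{eq:gauss}
\E\varphi(f(X))-\varphi(\E f(X))
\le\frac12\,\E\bigl[\varphi''(f(X))|\nabla f(X)|^2\bigr],\qquad f\in\cA .
\end{equation}

\paragraph{Smoothing of $\varphi$.}
Fix a probability density $\eta\in C_0^\infty((0,1))$. For $\delta>0$ put
\[
\Phi_\delta(s):=\int_0^1\varphi(s+\delta r)\,\eta(r)\,dr .
\]
This function is smooth on $(0,\infty)$.
We have $\Phi_\delta''>0$, because $\varphi''\ge0$ is continuous
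and does not vanish identically on any interval.
Inequality \eqref{eq:gauss} is linear in $\varphi$, and $f+\delta r\in\cA$ whenever $f\in\cA$.
Hence \eqref{eq:gauss} also holds for $\Phi:=\Phi_\delta$.

\paragraph{Expansion near a constant.}
Fix $c>0$ and $\beta\in\R$, and write $A_k:=\Phi^{(k)}(c)$.
Choose $\zeta\in\cA$ equal to $c+x_0+\beta x_0^2$ near the origin.
If $G\in\R+C_0^\infty$ depends only on $x_0$ near the origin,
with Taylor coefficients $G_k$ there, then Taylor's formula gives
\[
\E G(\varepsilon X)=G_0+G_2\varepsilon^2+3G_4\varepsilon^4+O(\varepsilon^6).
\]
We need the following coefficients:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
G&G_0&G_2&G_4\\ \hline
\zeta&c&\beta&0\\
\Phi(\zeta)&A_0&A_1\beta+\frac12A_2&\frac12A_2\beta^2+\frac12A_3\beta+\frac1{24}A_4\\
\Phi''(\zeta)|\nabla\zeta|^2&A_2&4A_2\beta^2+5A_3\beta+\frac12A_4&\text{not needed}
\end{array}
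\]
For $\Phi$ and $f(x)=\zeta(\varepsilon x)$,
the left and right sides of \eqref{eq:gauss} are therefore, respectively,
\begin{align*}
&\tfrac12A_2\varepsilon^2
+\bigl(A_2\beta^2+\tfrac32A_3\beta+\tfrac18A_4\bigr)\varepsilon^4+O(\varepsilon^6),\\
&\tfrac12A_2\varepsilon^2
+\bigl(2A_2\beta^2+\tfrac52A_3\beta+\tfrac14A_4\bigr)\varepsilon^4+O(\varepsilon^6).
\end{align*}
Subtracting, dividing by $\varepsilon^4$ and letting $\varepsilon\to0$, we find
\[
A_2\beta^2+A_3\beta+\tfrac18A_4\ge0\qquad\text{for all }\beta\in\R .
\]
(For a cubic $\varphi$ this is already impossible, since $A_4=0\ne A_3$.)
The discriminant is non-positive, so $2A_3^2\le A_2A_4$. Hence
\[
\Bigl(\frac1{\Phi''}\Bigr)''(c)=\frac{2A_3^2-A_2A_4}{A_2^3}\le0 .
\]
As $c>0$ was arbitrary, $1/\Phi_\delta''$ is concave.

\paragraph{Passage to the limit.}
A positive concave function on $(0,\infty)$ is non-decreasing.
Thus each $\Phi_\delta''$ is non-increasing,
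and so is their pointwise limit $\varphi''$ as $\delta\to0$.
If $\varphi''$ had a zero, it would vanish on a half-line, contrary to strict convexity.
So $\varphi''>0$, and $1/\varphi''=\lim_{\delta\to0}1/\Phi_\delta''$ is concave.
This is \eqref{eq:C}, and (iv) follows. \qed

\appendix
\section{Appendix}\label{sec:app}

\subsection{Solvability of Kolmogorov--Fokker--Planck Equation}

We use the following standard result.

\begin{lemma}[Representation of closed forms {\cite[Chapter~VI, Theorems~2.1 and~2.23]{Ka}}]
Let $Q$ be a densely defined, closed, non-negative symmetric form on a Hilbert space.
There is a non-negative self-adjoint operator $A$ such that
$D(A^{1/2})=D(Q)$ and $Q(u,v)=\langle A^{1/2}u,A^{1/2}v\rangle$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop}]
Take $Q(u,v)=\int\nabla u\cdot\nabla v\,d\gamma$ on $L^2(\gamma)$, with domain $H^1(\gamma)$.
It is closed because $H^1(\gamma)$ is complete, and
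$\|u\|_{H^1(\gamma)}=\|(1+A)^{1/2}u\|_{L^2(\gamma)}$.
By the spectral theorem, $w(t):=e^{-tA}w_0$ is continuous in $L^2(\gamma)$ for $t\ge0$.
For $t>0$ it is smooth in $H^1(\gamma)$ and satisfies $\partial_tw=-Aw$.
Hence it is a solution.
Uniqueness follows from Lemma~\ref{lem:chain} with $a=b=0$,
applied to the difference of two solutions.

Now let $w_0\in\cA$. Since $V_\lambda\in C^2$, the function
$g:=-\Delta w_0+\tau^{-1}\nabla V_\lambda\cdot\nabla w_0$ is $C^1$ with compact support.
Integration by parts gives $Q(w_0,v)=\int gv\,d\gamma$ for all $v\in H^1(\gamma)$.
So $Aw_0=g\in D(A^{1/2})$, and hence $(1+A)^{1/2}w_0\in D(A)$.
Therefore $(1+A)^{1/2}w(t)=e^{-tA}(1+A)^{1/2}w_0$ is $C^1$ on $[0,\infty)$
with values in $L^2(\gamma)$, which means that $w$ is regular.
\end{proof}

\end{document}
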